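# Deduplicating One Table under Functional Dependencies: The Approximation Ratio Is Linear in the Fork Width

Claude

*Autonomous unpublished manuscript*

***Abstract*— Collective deduplication clusters several entity types at once, subject to rules such as "duplicate papers have duplicate venues". We ask which feature of a set of such dependencies governs approximability. We study Dedupalog programs in which every type clusters the same records, soft rules mention only input tables in their bodies, and hard rules are dependencies between types, must-links or cannot-links. The answer is the *fork width* m, the largest number of mutually independent types that one type determines. For every fixed program of this kind we give a randomized polynomial-time (4m+ε)-approximation. The ratio is 2m+ε if there are no must-links or cannot-links. It does not depend on the number of types, the depth of the dependencies, or the number of rules. Conversely, every dependency graph with m ≥ 2 carries a program that is NP-hard to approximate within m/2−ε, and within m−ε under the Unique Games Conjecture. A special case of the algorithm is a (2+ε)-approximation for hierarchical correlation clustering with a fixed number of levels and bounded integer level weights.**

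## I. Introduction

Arasu, Ré and Suciu [1] introduced Dedupalog, a language for deduplicating several entity types together. Soft rules supply evidence about pairs of references, and hard rules restrict the output. Their leading example of a hard rule is a functional dependency: if two citations name the same paper, then they name the same venue.

This example has no approximation guarantee in [1]. Theorem 3.2 there excludes hard rules that tie one clustering to another, and the ratio it states grows with the number of rules. The authors also point out that some program with two types probably admits no constant ratio. Later work treats a single type with hard constraints [2], [3], or a chain of types without them [4], [5], [6]. Schemas, however, branch and merge. A paper determines a venue and a year, while papers and books both determine a publisher.

We therefore ask: *how does the best approximation ratio depend on the graph of dependencies?* We study the case in which each record of one table carries its own reference of every type. One might expect a loss at every level of the graph, along every path, or for every additional soft rule. None of these losses is necessary.

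Call two types *independent* if neither determines the other. The *fork width* m is the size of the largest set of pairwise independent types that are all determined by a single type. For a dependency graph P, let ρ(P) be the infimum of the ratios achievable in randomized polynomial time for every fixed program over P, in the class defined in Sec. II. Unless NP ⊆ BPP, we prove that **every** P satisfies

$$m/2\;\le\;\rho(P)\;\le\;4m .$$

Under the Unique Games Conjecture (UGC), the lower bound rises to m.

**Contributions and Outline**

- In Sec. II, we define dependency programs and fork width.
- In Sec. III, we give the (4m+ε)-approximation, with ratio 2m+ε when there are no must-links or cannot-links. The running time is a polynomial of absolute degree in the number of records, times a very large function of the program and ε.
- In Sec. IV, we prove the lower bound for every graph with m ≥ 2. For some graph of each such fork width, it holds even without must-links and cannot-links.
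- In Sec. V, we treat references that are shared between records. We also improve the ratio for hierarchical correlation clustering with k levels from min{k+2, 25.79} [4], [6] to 2+ε, for fixed k ≥ 2 and bounded integer level weights.

Sec. VI covers related work and Sec. VII concludes.

## II. Motivation and Formal Model

### A. Dependency Programs by Example

Let V be a table of n records. For each entity type, the output is an equivalence relation on V. The following rules show the forms that we allow.

```
 Paper*(u,v) <-> TitleSimilar(u,v)    (soft-complete)
 Paper*(u,v) <-  SamePages(u,v)       (soft-incomplete)
 Venue*(u,v) <=  VenueEQ(u,v)         (must-link)
¬Venue*(u,v) <=  VenueNEQ(u,v)        (cannot-link)
 Venue*(u,v) <=  Paper*(u,v)          (dependency)
```

A *dependency program* consists of such rules. Soft rules may have negated heads, but their bodies use only input tables. As in [1], each type has at least one soft-complete rule. We call must-links and cannot-links *pair constraints*.

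Types on a cycle of dependencies receive the same clustering and can be merged. The types thus form a partial order P, where s ≤ t means that s determines t. Let k = |P|.

*Definition 2.1:* The *fork width* m of P is the maximum, over s ∈ P, of the size of the largest antichain in {t : t ≥ s}.

*Example 2.1:* The chain Paper < Venue < Publisher has m = 1, and adding Book < Publisher keeps m = 1. Adding Paper < Year gives m = 2. Placing a further type above all the others does not lower m.

### B. Formal Model

A *term* is a pair (t,e), where t is a type and e = uv is a pair of distinct records. Let $c_t^+(e)$ be the number of soft rules for t that are violated if u and v are apart. Let $c_t^-(e)$ be the number violated if they are together. If each type has at most W soft rules, then both numbers lie in {0,…,W}. They are not both zero, because of the soft-complete rule. We use nothing else about the soft rules.

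*Definition 2.2:* A *valid clustering* is a family $R=(R_t)_{t\in P}$ of equivalence relations on V that obeys the pair constraints and has $R_s\subseteq R_t$ whenever s ≤ t. Its cost is

$$\mathrm{Cost}(R)=\sum_t\Big(\sum_{e\notin R_t}c_t^+(e)+\sum_{e\in R_t}c_t^-(e)\Big).$$

We view relations as sets of unordered pairs, and write $R_t(v)$ for the class of v. The minimum cost is Opt, and O is a fixed optimal clustering.

### C. Preprocessing

Let $L_t$ be the equivalence relation generated by the must-links of all types s ≤ t. Every valid clustering contains $(L_t)$. So one exists exactly when $(L_t)$ violates no cannot-link, which we now assume.

For $e\in L_t$, reset $c_t^+(e)=1$ and $c_t^-(e)=0$. This lowers the cost of all valid clusterings by the same amount, so it suffices to approximate the new instance.

A *node* of type t is a class of $L_t$. Nodes of different types are regarded as distinct. The type-t node containing record v is $v_t$. A node x of type s has one *ancestor* $x_t\supseteq x$ for each t ≥ s, with $x_s=x$.

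Next, pass all positive evidence forward along the dependencies:

$$G_t=\{e: c_s^+(e)>0\text{ for some }s\le t\}.$$

Then $L_t\subseteq G_t$, and $G_s\subseteq G_t$ for s ≤ t. A pair in $G_t\setminus O_t$ costs O at least 1 at some type s ≤ t. A pair in $O_t\setminus G_t$ costs at least 1 at t. Hence

$$|G_t\,\triangle\, O_t|\le \mathrm{Opt}.\tag{1}$$

If Opt = 0, then $O=(G_t)$, which we can test. So we assume Opt ≥ 1.

Let $N_t(v)$ consist of v and its neighbors in $G_t$. The *degree* deg(x) of a type-t node x is the average of $|N_t(v)|$ over v ∈ x.

## III. Main Algorithm

We first solve *blocks*, which are subproblems with one top type and one size scale. We then cover the instance by blocks so that each node lies in at most m of them.

Fix a large integer τ, chosen at the end, and let B = kW+1. A *constant* may depend on k, W and τ. Let κ = 2 if the input has no pair constraints, and κ = 4 otherwise.

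### A. Clustering Blocks

A *block* with *apex* t is a nonempty set I of nodes of types ≤ t that contains, with each node, all its ancestors of types ≤ t. Its type-t nodes are its *roots*, and its records are those in its roots. Its terms are the (s,uv) for which $u_s$ and $v_s$ are distinct nodes of I. Each term has weights $w^+,w^-\in[0,B]$ that are multiples of 1/τ. We require:

- **(B1)** If M is the largest degree of a root and μ is the smallest degree of a node of I, then M ≤ exp(τ²)μ.
- **(B2)** A term (s,e) has $w^+\ge1/\tau$ if $e\in G_s$. Otherwise it has $w^+=0$ and $w^-\ge1$.

A *clustering of I* partitions the nodes of each type. Nodes that are together must have their ancestors in I together, and no cluster may contain a cannot-link pair of its type. A term costs $w^+$ if its nodes are apart and $w^-$ if they are together. The minimum total cost is Opt(I). We identify a cluster with its type and its set of records.

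Let ∂(I) count the triples (s,u,v) with $uv\in G_s$, $u_s\in I$ and $v_s\notin I$.

*1) Fractional clusterings:* A *label system* is a finite set of labels. Each label ℓ has a type s ≤ t and, for each s′ with s < s′ ≤ t, an ancestor label $\ell_{s'}$ of type s′.

A *state* of record v assigns to each node $v_s\in I$ either a label of type s or no label. If $v_s$ gets ℓ, then each ancestor $v_{s'}\in I$ must get $\ell_{s'}$.

A *fractional clustering* gives each record of I a probability distribution on its states. Let $p_{v\ell}$ be the probability that the state of v uses ℓ. For each label ℓ of type s we require

$$p_{u\ell}=p_{v\ell}\ \text{ if }u_s=v_s,\qquad p_{u\ell}+p_{v\ell}\le1\ \text{ if }uv\text{ is a cannot-link of type }s.\tag{2}$$

For a term (s,uv), put $J=\sum_\ell p_{u\ell}p_{v\ell}$, summed over the labels of type s. The term costs $w^+(1-J)+w^-J$.

*Lemma 3.1:* A fractional clustering of cost Φ can be rounded to a clustering of I of expected cost at most (κ/2)Φ.

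*Proof:* We assign labels to nodes. Nodes with the same label form a cluster, and unlabeled nodes stay alone.

Without pair constraints, every node is a single record. Draw the states independently. The result is a clustering of I, and each term is together with probability J.

In general, draw θ uniformly from (1/2,1), and give $v_s$ the type-s label ℓ if $p_{v\ell}>\theta$. By (2), this is well defined and respects cannot-links. It respects ancestors because $p_{v\ell_{s'}}\ge p_{v\ell}$.

Fix a term (s,uv), and let $b=\max_\ell\min(p_{u\ell},p_{v\ell})$ over labels of type s. The term is together with probability max(2b−1,0) ≤ b² ≤ J.

It remains to show that the term is apart with probability at most 2(1−J). We may assume J > 1/2. Then $p=\max_\ell p_{u\ell}$ and $p'=\max_\ell p_{v\ell}$ are both at least J. If they were attained at different labels, we would have J ≤ p(1−p′)+(1−p)p′ < 1/2. So they are attained at the same label, and b ≥ J. ∎

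*2) Moves:* We adapt the cluster-insertion local search of Cohen-Addad et al. [7]. Our moves are fractional, and they insert clusters of all types at once.

A *move* brings a system of fresh labels. It gives each record v a nonnegative measure, of total mass $a_v\le1$, on the states over these labels. The marginals $y_{v\ell}$ of these measures must satisfy (2), and $a_v$ must be constant on each root. To apply the move, multiply the old distribution of v by $1-a_v$ and add the new measure.

The result is a fractional clustering, since each node lies inside one root. The cost changes by

$$\Delta=\sum_{\text{terms }(s,uv)}(w^--w^+)\Big((a_ua_v-a_u-a_v)J+\sum_{\ell\text{ of type }s}y_{u\ell}y_{v\ell}\Big).$$

This is a quadratic function of z = (a,y). Its quadratic coefficients have absolute value at most kB. The *reset* of a root is the move that uses no labels, with a = 1 on that root and a = 0 elsewhere.

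*3) Test moves:* Fix an optimal clustering Q of I. For a cluster C of Q of type s, let

$$\mathrm{err}(C)=\sum_{v\in C}|N_s(v)\,\triangle\, C|.$$

For a cluster S of the apex type, let Err(S) be the sum of err(C) over the clusters C ⊆ S of all types. Let Err be the sum of err(C) over all clusters. By (B2),

$$\mathrm{Err}\le2\tau\,\mathrm{Opt}(I)+\partial(I).\tag{3}$$

Put δ = 1/(12Bτ²). A cluster is *large* if it has at least δμ records, and *small* otherwise.

Each large apex cluster S defines a *test move* $z^S$. Its labels are the large clusters inside S. It has a = 1 on S and a = 0 elsewhere, and it labels each node in S by its cluster if that cluster is large. The resets of the roots outside large apex clusters are also test moves.

*Lemma 3.2:* If the current cost is Φ, then the values Δ of all test moves sum to at most 2Opt(I) + 2Bδ·Err − Φ.

*Proof:* Obtain Q′ by breaking each small cluster of Q into single nodes. This is a clustering of I, since clusters inside small clusters are small.

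A small cluster C is a union of nodes of degree at least μ. So err(C) ≥ |C|(μ−|C|) ≥ |C|μ/2. Breaking it costs at most B|C|²/2 ≤ Bδ·err(C). Thus Q′ costs at most Opt(I) + Bδ·Err.

The supports of the test moves partition the records of I. A test move sets the cost of every term that meets its support to the cost of that term in Q′, and it changes no other term. Each term meets one or two supports. Its cost in Q′ is therefore added at most twice, and its current cost is subtracted at least once. ∎

*4) Finding moves:* We first confine S to a set of comparable size. This is a version, for nodes, of the localization lemma of García-Soriano and Schohn [8].

*Lemma 3.3:* There is a constant K with the following property. From any root $x_0$ we can compute a union of roots U with |U| ≤ Kμ such that, if $x_0$ lies in a large apex cluster S of Q, then S ⊆ U.

*Proof:* Let λ = 1/(kB+1). For a root x and a set Z of records, let deg(x,Z) be the average of $|N_t(v)\cap Z|$ over v ∈ x.

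Let $U_0$ be the union of the roots with $\deg(x,x_0)\ge\lambda|x_0|/2$. Obtain $U_{i+1}$ from $U_i$ by adding all roots with $\deg(x,U_i)\ge\lambda^2\delta\mu/4$. Output $U=U_{j+1}$, where j = ⌈(2/λ)ln(2/λ)⌉.

If Z is a union of roots, then $\sum_x|x|\deg(x,Z)\le M|Z|$. Hence $|U_0|\le2M/\lambda$, and each step multiplies the size by at most 1+4M/(λ²δμ). The size bound now follows from (B1).

Suppose that $x_0\subseteq S$. Consider splitting S, and every cluster inside it, along a partition of S into two unions of roots. A crossing pair in $G_t$ raises the cost by at most kB. Any other crossing pair lowers it by at least 1. As Q is optimal, *at least a λ fraction of the crossing pairs lie in* $G_t$. Since roots are cliques of $G_t$, it follows that deg(x,S) ≥ λ|S| for each root x ⊆ S.

In particular, $\sum_{x\subseteq S}|x|\deg(x,x_0)\ge\lambda|x_0||S|$. Since $\deg(x,x_0)\le|x_0|$, we get $|U_0\cap S|\ge\lambda|S|/2$.

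Now put $S_1=S\cap U_i$ and $S_2=S\setminus U_i$. By the same averaging, the roots in $S_2$ with $\deg(x,S_1)\ge\lambda|S_1|/2$ contain at least $\lambda|S_2|/2$ records. All these roots enter $U_{i+1}$, because $|S_1|\ge\lambda\delta\mu/2$.

It follows that $|S\setminus U_j|\le(1-\lambda/2)^j|S|\le\lambda|S|/2$. Every root in S then has $\deg(x,U_j)\ge\lambda|S|/2$, and so lies in $U_{j+1}$. ∎

Next we minimize Δ by exhaustive sampling, in the manner of Arora, Karger and Karpinski [9]. An error proportional to |U|² would be too large, since S may cost almost nothing. The error below is instead proportional to the distance from a reference point.

*Lemma 3.4:* Let 𝒦 ⊆ $[0,1]^\nu$ be a projection of an explicitly given rational polytope. Let Δ be a quadratic function whose quadratic coefficients have absolute value at most kB. Let $z^0\in\{0,1\}^\nu$, and let r be a positive perfect square. By solving $3^r$ convex quadratic programs we can find a random z ∈ 𝒦 with the following property. For each fixed 0/1 point z\* ∈ 𝒦, with probability at least 1/2,

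$$\Delta(z)\le\Delta(z^*)+\frac{3kB\nu}{\sqrt r}\,\|z^*-z^0\|_1 .$$

*Proof:* Put $h=z-z^0$ and write Δ(z) = Λ(h) + ⟨h,Hh⟩, where Λ is affine and $|H_{ij}|\le kB$. Let α = kBν/√r. For a vector g, define the convex function

$$\Psi_g(h)=\Lambda(h)+\langle g,h\rangle+\frac\alpha2\|h\|_2^2+\frac1{2\alpha}\|Hh-g\|_2^2 .$$

The sum of the last two summands is at least |⟨h,Hh−g⟩|. Therefore

$$\Delta(z)\le\Psi_g(h)\le\Delta(z)+\alpha\|h\|_2^2+\|Hh-g\|_2^2/\alpha.\tag{4}$$

Let $h^*=z^*-z^0$ and $D=\|h^*\|_1=\|h^*\|_2^2$. Sample coordinates $j_1,\dots,j_r$ uniformly and independently, and set

$$g=\frac\nu r\sum_i h^*_{j_i}H_{\cdot j_i}.$$

Then $\mathbf E\,g=Hh^*$ and

$$\mathbf E\|g-Hh^*\|_2^2\le\frac{\nu^2}{r}\cdot\frac D\nu\cdot\nu(kB)^2=\alpha^2D.$$

With probability at least 1/2, this squared error is at most 2α²D. In that case, by (4), the minimizer of $\Psi_g$ over 𝒦 has Δ(z) ≤ Δ(z\*) + 3αD. We do not know the values $h^*_{j_i}\in\{-1,0,1\}$, so we try all of them and keep the best point. ∎

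Convex quadratic programs can be solved in polynomial time [10].

Let q = ⌈kK/δ⌉. By Lemma 3.3, a test move has at most q labels. A *trial* does the following for every root $x_0$ and every label system with at most q labels.

1. Compute U. Let 𝒦 be the set of vectors (a,y) of the moves over these labels that are supported on U. Its dimension is ν ≤ (q+1)Kμ, and each record has at most $(q+1)^k$ states.
2. Draw a record $u^0$, and a record $u^\ell$ for each label ℓ, uniformly and independently from U. Define $z^0$ by $a_v=[v\in N_t(u^0)]$ and $y_{v\ell}=[v\in N_s(u^\ell)]$, where s is the type of ℓ.
3. Apply Lemma 3.4 to obtain a candidate move.

Fix a large apex cluster S, a root $x_0\subseteq S$, and the label system of $z^S$. At least half of the records u in a large cluster C of type s satisfy

$$|N_s(u)\,\triangle\, C|\le2\,\mathrm{err}(C)/(\delta\mu).$$

With probability at least $(\delta/2K)^{q+1}$, each $u^\ell$ is such a record for its own cluster and $u^0$ is one for S. Then $\|z^S-z^0\|_1\le4\,\mathrm{Err}(S)/(\delta\mu)$.

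Choose the constant r so that √r ≥ 12kB(q+1)K/δ². With probability at least a positive constant, the trial then produces a move z with

$$\Delta(z)\le\Delta(z^S)+\delta\,\mathrm{Err}(S).\tag{5}$$

*5) The local search:* The algorithm CLUSTERBLOCK starts with all nodes unlabeled. In each round it collects all resets and the candidates from repeated trials. If the best of these moves has Δ ≤ −δ/n², it applies that move. Otherwise it stops and rounds by Lemma 3.1.

*Theorem 3.5:* CLUSTERBLOCK runs in time $f(k,W,\tau)\,n^{O(1)}$ for some function f. It returns a clustering of I of expected cost at most

$$\kappa\,\mathrm{Opt}(I)+\big(\mathrm{Opt}(I)+\partial(I)+1/n\big)/\tau .$$

*Proof:* Every fractional clustering costs at most kBn², so there are at most kBn⁴/δ+1 rounds.

To control bit lengths, we truncate the coefficients of Δ before applying Lemma 3.4, changing Δ by at most δ/n² on the unit cube. The bit length of each move is then bounded independently of the round, so all numbers have polynomial length. The truncation adds 2δ/n² to the right side of (5).

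A constant times log n trials per round ensure that (5) is achieved for every S in every round, except with probability δ/(kBn³). This exception adds at most δ/n to the expected fractional cost.

Otherwise, in the last round each $z^S$ has Δ ≥ −δ·Err(S) − 3δ/n², and each reset has Δ ≥ −δ/n². There are at most n test moves. By Lemma 3.2, the final fractional cost Φ therefore satisfies

$$\mathbf E\,\Phi\le2\,\mathrm{Opt}(I)+(2B+1)\delta\,\mathrm{Err}+4\delta/n.$$

The theorem follows from Lemma 3.1, inequality (3), and δ = 1/(12Bτ²). ∎

### B. Compiling an Instance into Blocks

As in [1], there is a forward stage and a backward stage. Here the stages are organized by size scale instead of by type. The scales are grouped by random shifting, a standard device [11].

*1) Forward stage:* Draw ξ uniformly from [0,1). The *scale* and the *band* of a node x of type s are

$$\sigma(x)=\min_{t\ge s}\deg(x_t),\qquad\beta(x)=\Big\lfloor\xi+\frac{\ln\sigma(x)}{\tau^2}\Big\rfloor .$$

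We treat ξ and the logarithms as exact; inverse-polynomial precision suffices. Neither quantity decreases when we pass to an ancestor. Two nodes x and x′ lie in different bands with probability at most |ln σ(x) − ln σ(x′)|/τ².

The *profile* of x is the list $(\beta(x_t))_{t\ge s}$. If x has band b, put it into the set I(t,b) for every maximal element t of $\{t\ge s:\beta(x_t)=b\}$. These maximal elements form an antichain above s. Hence *each node lies in at least one and at most m of the sets, and its profile determines which*. This is the only use of fork width.

Each nonempty I(t,b) is closed under taking ancestors of types ≤ t, because β is monotone. Moreover,

$$\text{if }\beta(x)=b\text{ and an ancestor of }x\text{ lies in }I(t,b),\text{ then }x\in I(t,b).\tag{6}$$

All proper ancestors of a root x have higher bands, so σ(x) = deg(x). Every node has deg ≥ σ, and scales in one band differ by a factor of at most exp(τ²). Thus (B1) holds.

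*2) Backward stage:* We run CLUSTERBLOCK on these sets in decreasing order of band, with weights defined as follows. Write each pair as e = uv, with u first in a fixed order of V.

- A term (s,e) is *aligned* if $u_s$ and $v_s$ have the same profile.
- A term (s,e) is *dead* if it is not aligned, or if a block of band higher than $\beta(u_s)$ has separated $u_t$ from $v_t$ for some t > s. Otherwise it is *live*.
- A triple (s,t,e) with s < t is a *close call* if $\beta(u_s)<\beta(u_t)$ and $\sigma(u_t)<\exp(3\tau)\,\sigma(u_s)$. This has probability at most 3/τ.

Set $w_t^-=c_t^-$ and

$$w_t^+(e)=[(t,e)\text{ is live}]\;c_t^+(e)\;+\;\frac{[e\in G_t]}{\tau}\;+\sum_{s:\,(s,t,e)\text{ close call}}c_s^+(e).\tag{7}$$

These weights are known when they are needed, and they satisfy (B2).

Let $A_t$ relate u and v if $u_t$ and $v_t$ have the same profile and are together in every block that contains them. The output is

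$$R_s=\bigcap_{t\ge s}A_t .$$

*Theorem 3.6:* Let ε > 0, and let τ be large enough in terms of k, W and ε. On every instance that has a valid clustering, the algorithm runs in time $f(k,W,\varepsilon)\,n^{O(1)}$ for some function f. It returns a valid clustering R with

$$\mathbf E[\mathrm{Cost}(R)]\le(4m+\varepsilon)\,\mathrm{Opt}.$$

If there are no pair constraints, the factor is 2m+ε.

The proof needs two bounds on pairs that O keeps together. Call a term (s,e) *good* if $e\in G_s\cap O_s$. Then (t,e) is good for all t ≥ s. We define two counts.

- X is the number of good terms that are not aligned.
- F is the number of good terms (s,e) for which some t > s has $e\notin A_t$ and $\sigma(u_t)\ge\exp(3\tau)\,\sigma(u_s)$.

There may be far more good terms than Opt, so it is not enough to lose a small fraction of them. The next lemma bounds both counts in terms of cost.

*Lemma 3.7:* We have $\mathbf E\,X\le2k^3\,\mathrm{Opt}/\tau^2$ and

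$$F\le2k^2\,\mathrm{Opt}/\tau+4k\exp(-\tau)\sum_t|O_t\setminus A_t| .$$

*Proof:* For a node x of type t, let o(x) be the size of the $O_t$-class containing it, and let η(x) = |ln(deg(x)/o(x))|. For e = uv, let η(e) be the sum of $\eta(u_t)+\eta(v_t)$ over the types t for which (t,e) is good.

At most |x|·min(deg(x),o(x)) ordered pairs (u,v) with u ∈ x give good terms of type t. Since min(a,b)·|ln(a/b)| ≤ |a−b| for a,b > 0, the node x contributes at most

$$|x|\cdot|\deg(x)-o(x)|\le\sum_{u\in x}|N_t(u)\,\triangle\, O_t(u)|$$

to $\sum_e\eta(e)$. By (1), it follows that

$$\sum_e\eta(e)\le2k\,\mathrm{Opt}.\tag{8}$$

If (s,e) is good, then $o(u_t)=o(v_t)$ for all t ≥ s. So $\ln\deg(u_t)$ and $\ln\deg(v_t)$ differ by at most η(e) for all these t. Taking minima, the same holds for $\ln\sigma(u_t)$ and $\ln\sigma(v_t)$. The term therefore fails to be aligned with probability at most kη(e)/τ². Summing over s and e gives the first bound.

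By (8), at most 2k²Opt/τ terms have η(e) > τ. Consider any other term (s,e) counted by F, with witness t. We have

$$\sigma(u_s)\ge\exp(-\tau)|O_s(u)|\quad\text{and}\quad\sigma(u_t)\le\exp(\tau)|O_t(u)|.$$

Hence $|O_s(u)|\le\exp(-\tau)|O_t(u)|$.

The two endpoints of e share their $O_s$-class and their $O_t$-class, but not their $A_t$-class. So one endpoint v′ satisfies $|O_t(v')\setminus A_t(v')|\ge|O_t(v')|/2$. Charge the term to v′. For fixed s and t, a charged record v′ receives at most

$$|O_s(v')|\le2\exp(-\tau)\,|O_t(v')\setminus A_t(v')|$$

charges. Summing over v′, s and t gives the second bound. ∎

*Proof of Theorem 3.6:* Each $A_t$ is an equivalence relation that contains $L_t$ and avoids the cannot-links of type t. So R is valid. There are at most kn blocks, which gives the running time.

Below, O(·) hides factors that depend on k and W but not on τ. We use three random quantities.

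- Z is the total cost of the computed block clusterings.
- D is the sum of $c_s^+(e)$ over dead terms with $e\notin O_s$.
- Y is the sum of $c_s^+(e)$ over close calls (s,t,e) with $e\notin O_t$.

Since $e\notin O_t$ implies $e\notin O_s$, we have **E** Y ≤ 3k·Opt/τ.

*The cost of the blocks.* By (1) and (7), the cost of O under the weights w is at most Opt − D + k·Opt/τ + Y. The clustering O restricts to a clustering of each block, and each term belongs to at most m blocks. Therefore

$$\sum_I\mathrm{Opt}(I)\le m\,(\mathrm{Opt}-D+k\,\mathrm{Opt}/\tau+Y).$$

A triple counted by ∂(I) comes from a term (s,e) with $e\in G_s$ that is not aligned. There are at most X + k·Opt such terms, and each is counted at most 2m times over all blocks. Apply Theorem 3.5 to each block, conditioned on all earlier random choices. Using Lemma 3.7 and Opt ≥ 1, we obtain

$$\mathbf E\,Z\le\kappa m\,(\mathrm{Opt}-\mathbf E\,D)+O(\mathrm{Opt}/\tau).\tag{9}$$

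*The count F.* A pair in $O_t\setminus A_t$ lies outside $G_t$, or is counted by X, or is separated in a block at a cost of at least 1/τ. Hence

$$\sum_t|O_t\setminus A_t|\le k\,\mathrm{Opt}+X+\tau Z.$$

Since τ·exp(−τ) = O(1/τ), Lemma 3.7 and (9) give **E** F = O(Opt/τ).

*The cost of the output.* We claim that

$$\mathrm{Cost}(R)\le Z+D+W(X+F).\tag{10}$$

If $e\in R_s$ and $c_s^-(e)>0$, then $u_s$ and $v_s$ are distinct nodes that are together in some block. That block pays $c_s^-(e)$.

Now let $e\notin R_s$ and $c_s^+(e)>0$. There are four cases.

1. *The term is live.* Some t ≥ s has $e\notin A_t$. As the term is aligned, some block separates $u_t$ from $v_t$. As it is live, this block has band $\beta(u_s)$. By (6), the block contains $u_s$ and $v_s$, and it must separate them. It pays $c_s^+(e)$ through the first summand of $w_s^+(e)$.
2. *The term is dead and* $e\notin O_s$. It is paid for by D.
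3. *The term is good and not aligned.* It is counted by X.
4. *The term is dead, good and aligned.* A block of a higher band separates $u_t$ from $v_t$ for some t > s. If (s,t,e) is a close call, that block pays $c_s^+(e)$ through the last sum in $w_t^+(e)$. Otherwise the term is counted by F.

No summand of (7) is used twice, so (10) holds. Combining it with (9) and κm ≥ 1 gives

$$\mathbf E\,\mathrm{Cost}(R)\le\big(\kappa m+O(1/\tau)\big)\,\mathrm{Opt}.$$

Choose τ so that the error term is at most ε. ∎

## IV. Lower Bound

The algorithm lets m independent types break pairs of a common lower type without coordination. An optimal solution may arrange for all of them to break the same pairs, and so pay only once. We show that such an arrangement is hard to find.

*Theorem 4.1:* Let P be any finite partial order of fork width m ≥ 2, and let ε > 0. There is a fixed dependency program over P, with pair constraints, whose optimum is NP-hard to approximate within m/2−ε. Under the UGC, the same statement holds with m−ε.

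### A. The Source Problem

A *d-to-1 game* is a bipartite multigraph with sides 𝒳 and 𝒴, together with an exactly d-to-1 map $\pi_e:[dL]\to[L]$ on each edge e. A labeling assigns an element of [dL] to each vertex of 𝒳 and an element of [L] to each vertex of 𝒴. It satisfies an edge e = xy if $\pi_e$ maps the label of x to the label of y. The *value* of the game is the largest fraction of edges that a labeling satisfies.

Consider the following statement: *for every γ > 0 there is an L such that it is NP-hard to distinguish games of value at least 1−γ from games of value at most γ.* For d = 2 this is the 2-to-1 Games Theorem with imperfect completeness [12], [13]. For d = 1 it is the UGC [14]. We show that it implies hardness within m/d−ε.

We may assume that both sides are regular, with degrees bounded in terms of γ and L. This follows from the usual expander replacement [15], which we recall. Replace each vertex on one side, say of degree j, by j copies. Join its j edges to its j copies by a regular bipartite expander of fixed degree whose normalized second singular value is at most γ/(dL). Each expander edge becomes a game edge with the old map.

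The value does not decrease. By the expander mixing lemma, summed over labels, a labeling of the new game does at most γ better than giving each old vertex the label of a random copy. We do this on both sides in turn and rescale γ.

### B. The Reduction

Choose a type s and an antichain $t_1,\dots,t_m$ above it. As in Feige's multi-prover system [16], we compare m answers at once.

A *star* is a tuple $(e_1,\dots,e_m)$ of edges with a common endpoint in 𝒴. Let T be the number of stars. A *wire* is a star together with labels $a_1,\dots,a_m\in[dL]$ such that

$$\pi_{e_1}(a_1)=\dots=\pi_{e_m}(a_m).$$

Each wire has two records, its *tail* and its *head*. So $n=2Ld^mT$.

For i ∈ [m], x ∈ 𝒳 and a ∈ [dL], the *bundle* (i,x,a) consists of the wires in which $e_i$ meets x and $a_i=a$. The records of the bundles (i,x,·) form the *gadget* (i,x). For fixed i the gadgets partition V, and each has at most g records, where g does not depend on the size of the game.

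Divide each gadget into *groups* 0,…,dL. Group a contains the heads of bundle a and the tails of bundle a+1, where these exist. At type $t_i$, must-link each group and place a cannot-link between groups 0 and dL.

The costs are as follows, and all unspecified costs are zero.

- At type s, the two records of a wire have $c^+=W$. All other pairs have $c^-=1$.
- Call a type t ≥ s *free* if $t\not\le t_i$ for all i. At a free type, every pair has $c^+=1$.
- At every other type, every pair has $c^-=1$.

One soft-complete rule per type and W−1 further soft rules for s express these costs.

*Completeness.* Take a labeling a(·) of value at least 1−γ. Let $R_{t_i}$ divide each gadget (i,x) into two clusters, between groups a(x)−1 and a(x). Let $R_s$ pair up the ends of the wires that no $R_{t_i}$ cuts.

Use $R_s$ also at the types strictly between s and some $t_i$. Use one cluster at the free types, and singletons at the types that s does not determine. This clustering is valid.

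A star whose edges are all satisfied has at most $d^m$ cut wires, since they all project to the label of its center. At most an mγ fraction of the stars contain an unsatisfied edge, and each such star has at most $md^m$ cut wires. All other costs sum to at most kgn. For W ≥ 2kgL/γ, we get

$$\mathrm{Opt}\le WTd^m(1+m^2\gamma+\gamma).$$

*Soundness.* Suppose that the value is at most γ, and let R be valid. In gadget (i,x), the relation $R_{t_i}$ keeps each group whole and separates the end groups. So it separates two consecutive groups, say $a_i(x)-1$ and $a_i(x)$. Since $R_s\subseteq R_{t_i}$, every wire of the bundle $(i,x,a_i(x))$ is cut at type s.

Take a uniformly random star, and let $x_i$ be the endpoint of $e_i$ in 𝒳. Put $b_i=\pi_{e_i}(a_i(x_i))$. For i ≠ j, we have $\Pr[b_i=b_j]\le\gamma$. Indeed, this probability is the expected value of the labeling that uses $a_i$ on 𝒳 and gives each vertex of 𝒴 the projection of $a_j$ along a random incident edge.

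So the expected number of distinct values $b_i$ is at least m−m²γ. Each distinct value accounts for at least $d^{m-1}$ cut wires of the star that project to that value. Hence

$$\mathrm{Opt}\ge WTd^{m-1}(m-m^2\gamma).$$

The ratio of the two bounds tends to m/d as γ → 0. This proves Theorem 4.1. ∎

### C. Removing the Pair Constraints

*Corollary 4.2:* For each m ≥ 2, there is an order with 2m+1 types and fork width m for which Theorem 4.1 holds without pair constraints.

*Proof:* Use types s, $s_i$ and $t_i$, with $s<t_i$ and $s_i<t_i$ for i ∈ [m]. Add $N=\lceil\sqrt{gW}\rceil$ new records to each end group of each gadget, and drop the pair constraints. A pair inside a group of a gadget (i,x) gets $c^+=gW$ and $c^-=0$ at types $s_i$ and $t_i$. Wires keep their cost at s, and every other term has $c^+=0$ and $c^-=1$.

If $R_{t_i}$ splits a group of gadget (i,x) or unites its end groups, it pays at least gW on type-$t_i$ terms inside that gadget. This covers the price of cutting any one of its bundles. We may therefore choose $a_i(x)$ arbitrarily for such a gadget, and the soundness bound stands.

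For completeness, let the classes of $R_{s_i}$ be the groups of the gadgets (i,·). The new records of a gadget (i,x) stay alone at all types other than $s_i$ and $t_i$. Apart from cut wires, each of the at most mT gadgets costs at most g(g+N). The total is negligible compared with WT when W is a large constant. ∎

## V. Discussion

### A. Extension 1: Unique Names

Dedupalog also lets all records with the same string share one reference [1, Sec. II-A]. Costs are then counted per pair of names instead of per pair of records.

Suppose that each name occurs in at most h records. Must-link the records of each name. Multiply all costs by (h!)², and spread the cost of each pair of names evenly over the corresponding record pairs. Give pairs within a name $c^+=1$ and $c^-=0$. The result is an equivalent instance of our model. So the ratio 4m+ε holds for every fixed h, and h affects only the running time.

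Some such restriction is needed, as anticipated in [1, Sec. V-A]. Take a Multicut instance on ν vertices, and let the vertices be the venue names. Cannot-link the terminal pairs. For each edge xy, create ν² pairs of papers, each with one paper in x and one in y. Mark these paper pairs as similar, and all other pairs of papers or venues as dissimilar.

A venue clustering that cuts c edges then extends at a best cost between ν²c and ν²(c+1). Under the UGC, Multicut is NP-hard to approximate within any constant [17]. The same therefore holds for two types with unboundedly many records per name.

### B. Extension 2: Hierarchical Clustering

Hierarchical correlation clustering is the case in which P is a chain, there are no pair constraints, and each level is a complete signed graph with a level weight. Here m = 1.

*Corollary 5.1:* Fix k, W and ε > 0. Hierarchical correlation clustering with k levels and level weights in {1,…,W} has a randomized polynomial-time (2+ε)-approximation. So does ℓ₁ fitting of an ultrametric to distances in {1,…,k+1}.

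*Proof:* The first claim is a case of Theorem 3.6. The second uses the standard reduction [4], in which a pair is positive at level t if its distance is at most t. A valid clustering gives an ultrametric whose ℓ₁ error equals its cost. Conversely, threshold any ultrametric at the heights t+θ, with θ uniform in [0,1). This gives a valid clustering whose expected cost is at most the ℓ₁ error. ∎

## VI. Related Work

For one type with unit costs and no hard rules, our problem is correlation clustering [18]. With pair constraints, van Zuylen and Williamson [2] gave a 3-approximation, and Azizeddin, Kipouridis and Varma [19] improved it to below 16/7. Cao and Xu [3] obtained 2+ε, which is optimal under the UGC [3], [19], [20]. On that special case their ratio is better than our 4+ε. These algorithms do not treat several types or general bounded weights.

For one type with bounded weights, the standard linear program loses a factor logarithmic in the weight ratio [21]. García-Soriano and Schohn [8] extend their cluster-LP separation oracle and cluster insertion to bounded weights, and rounding the weighted cluster LP loses a factor of 2 (see [22]). We therefore claim no novelty for one type without pair constraints. Sec. III-A builds on the local search of [7] and on two ideas from [8]: localization, and comparing a cluster with one neighborhood. It adds fractional moves that carry a whole partial order of clusters under hard constraints.

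For chains, Ailon and Charikar [4] gave the ratio k+2. Cohen-Addad et al. [5] gave the first absolute constant, and An et al. [6] reduced it to 25.7846. The last two results allow any number of levels and arbitrary level weights. Corollary 5.1 does not.

We know of no earlier approximation analysis for clusterings indexed by a general partial order. The covering by at most m blocks in Sec. III-B and the lower bound in Sec. IV appear to be new.

## VII. Conclusion

For dependency programs over one table, fork width determines the best approximation ratio within a factor of 8 unless NP ⊆ BPP, and within a factor of 4 if the UGC also holds. Depth, the number of types and the number of soft rules can all be paid for in running time alone. We have not determined the exact constant between m and 4m. The dependence of the running time on the program is also far too large for practical use, and reducing it remains open.
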